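\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MD}{MD}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\wbar}{\overline{\omega}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}

\title{A Short Proof of the Characteristic Time Bound\\
for Best Policy Identification in Markov Decision Processes}
\author{Claude}
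\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit best-policy identification in discounted Markov Decision Processes (MDPs) with a generative model. Al Marjani and Proutiere bounded the characteristic time of this problem by an explicit function of the sub-optimality gaps and of the fluctuations of the optimal value function. We give a short proof of their theorem with all its stated constants. The most involved part of the original argument, the dependence $(1-\gamma)^{-3}$ on the discount factor, reduces to the chain rule for the KL divergence and Pinsker's inequality. No total-variance lemma is needed, and the constant $27$ in this term can be lowered to $2$. We also give short, complete proofs that their algorithm KLB-TS is correct and meets its sample complexity bounds, almost surely and in expectation.
\end{abstract}

\section{INTRODUCTION}

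A learner with access to a simulator of an unknown MDP $\phi$ wants to find the optimal policy, with error probability at most $\delta$, from as few samples as possible. A change-of-measure argument shows that about $T^*(\phi)\log(1/\delta)$ samples are necessary. The \emph{characteristic time} $T^*(\phi)$ is defined by a non-convex program, from which it is hard to read either the difficulty of $\phi$ or a good way to sample.

The main theorem of \citet[Theorem 1]{AP21} removes this obstacle. It bounds $T^*(\phi)$ by the value of a convex program that has a closed-form solution. The resulting bound $U(\phi)$ adapts to the gaps and variances of $\phi$, and is never worse than the minimax order $SA/(\dmin^2(1-\gamma)^3)$. Their algorithm KLB-TS is built on this theorem, and asymptotically uses at most $4U(\phi)\log(1/\delta)$ samples.

This paper simplifies the proofs of these results. It makes the following contributions.

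1. We prove the bound on $T^*(\phi)$ exactly as it was stated (Theorem~\ref{thm:main}). The proof rests on two lemmas of a few lines each. The main simplification is to compare whole trajectories. If the rows of two transition matrices are within divergence $K$, the laws of the first $t$ steps are within divergence $tK$. The mean rewards at time $t$ then differ by at most $\sqrt{tK/2}$, and the right dependence on $\gamma$ follows from $\sum_t\gamma^t\sqrt t\le(1-\gamma)^{-3/2}$.

2. We derive the guarantees of KLB-TS, with its original sampling rule and thresholds (Theorems~\ref{thm:pac} and~\ref{thm:exp}, Proposition~\ref{prop:as}). The deviation and tracking inequalities they require are proved as well, so that the paper relies only on the textbook facts of Section~\ref{sec:facts}.

All proofs are given in the appendix. Theorem~\ref{thm:main} needs only Appendices~\ref{app:one}--\ref{app:main}.

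\section{RELATED WORK}

The closest work is the original proof \citep[Appendix E]{AP21}; we follow the numbering of the arXiv text. That proof splits the change in a sub-optimality gap into four terms, and we keep this decomposition. To obtain the factor $(1-\gamma)^{-3}$, it compares the resolvents of the two MDPs and invokes the total-variance lemma of \citet{AMK13}. This produces error terms of orders $K^{1/2}$, $K^{3/4}$ and $K$ in the divergence $K$. They are reconciled through case distinctions, an optimization over four auxiliary weights, and a separate lemma showing that $\dmin\le1$. Our Lemma~\ref{lem:path} has a single term, of order $K^{1/2}$, and none of these steps remains.

Two steps of that text also lose constants. First, for an alternative MDP $\psi$, the vector $\gamma p_\psi(s,a)-\mathbf 1(s)$ is treated as having norm at most $1$, where H\"older's inequality calls for its $\ell_1$ norm, which can equal $1+\gamma$. Second, the computation yields $288(\log2)^2\approx138$ where the statement has $27$. The proof below shows that the stated constants are nevertheless valid.

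The theorem is quoted by \citet{AGP21}, who apply it to learning from a single trajectory. \citet{RP23} prove a variant based on higher moments, which accounts for the factor $1+\gamma$, and \citet{TJP22} prove one for linear MDPs. Both variants scale as $(1-\gamma)^{-4}$ in the worst case. \citet{RV24} develop a convex approximation for several reward functions. \citet{AWPA26} and \citet{KJ26} attain the exact characteristic time, for policy testing and for episodic MDPs respectively. We know of no earlier proof of the full theorem by a route other than the original one.

Our tools are not new. Path-space relative entropy is a familiar means of bounding the sensitivity of Markov chains \citep{DKPP16}, and values are compared through trajectory laws in \citet{FR23}. \citet{LY26} combine the chain rule with Pinsker's inequality, as we do, in their analysis of chance-constrained MDPs. What we add is the observation that this argument replaces the hardest part of the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:step} sharpens the Cauchy--Schwarz argument of \citet[Appendix E.1]{AP21}; see \citet{TM18} for related inequalities. The sources of the arguments used for KLB-TS are given where they appear.

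\section{PRELIMINARIES AND NOTATION}

\subsection{Discounted MDPs}

Fix a discount factor $\gamma\in[0,1)$, a set $\scal$ of $S$ states, and finite action sets $\acal_s$ whose union has $A$ elements. Let $N\le SA$ be the number of (state, action) pairs. We assume $N>S$, since otherwise there is only one policy. An MDP $\phi$ assigns to each pair a next-state distribution $p_\phi(s,a)$ and a reward distribution $q_\phi(s,a)$ on $[0,1]$, with mean $r_\phi(s,a)$. A deterministic policy $\pi$ defines a transition matrix $P^\pi_\phi$, a reward vector $r^\pi_\phi$, and the functions
\[
V^\pi_\phi=\sum_{t\ge0}\gamma^t(P_\phi^\pi)^tr_\phi^\pi=(I-\gamma P_\phi^\pi)^{-1}r_\phi^\pi,
\qquad
Q^\pi_\phi(s,a)=r_\phi(s,a)+\gamma\,p_\phi(s,a)^\top V^\pi_\phi .
\]
Let $\Phi$ be the set of MDPs with a unique optimal policy. For $\phi\in\Phi$, we write $\pi^\star$ for this policy and $V^\star_\phi,Q^\star_\phi$ for its value functions. The gaps are $\Delta_{sa}=V^\star_\phi(s)-Q^\star_\phi(s,a)$, and $\dmin=\min_{s,a\ne\pi^\star(s)}\Delta_{sa}>0$.

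\subsection{Best-policy identification}

In each round, an algorithm chooses a pair and observes a reward and a next state. It is convenient to draw in advance an infinite i.i.d.\ sequence of observations for each pair, which the algorithm reads in order. The algorithm is \emph{$\delta$-PC} if, on every $\phi\in\Phi$, it stops at an almost surely finite time $\tau$ and returns $\pi^\star$ with probability at least $1-\delta$.

Let $\Sigma$ be the set of probability vectors on pairs, and let $\Alt(\phi)$ be the set of MDPs in which $\pi^\star$ is not optimal. Define
\begin{gather*}
\KL_{\phi|\psi}(s,a)=\KL\big(p_\phi(s,a)\,\|\,p_\psi(s,a)\big)+\KL\big(q_\phi(s,a)\,\|\,q_\psi(s,a)\big),\\
T(\phi,\omega)^{-1}=\inf_{\psi\in\Alt(\phi)}\sum_{s,a}\omega_{sa}\KL_{\phi|\psi}(s,a),
\qquad T^*(\phi)=\inf_{\omega\in\Sigma}T(\phi,\omega).
\end{gather*}
Write $\kl(u,v)$ for the divergence between Bernoulli laws of means $u$ and $v$. Every $\delta$-PC algorithm satisfies $\EE_\phi[\tau]\ge T^*(\phi)\kl(\delta,1-\delta)$ when $\delta\le1/2$ \citep[Proposition 1]{AP21}. This motivates the definition of $T^*(\phi)$ and is not used below.

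\subsection{Additional notation and standard facts}\label{sec:facts}

For a distribution $p$ and a function $f$ on $\scal$, let $\Var_p[f]$ be the variance of $f$ under $p$, and let $\MD_p[f]=\max_s|f(s)-p^\top f|$. The maxima over $s$ of $\Var_{p_\phi(s,\pi^\star(s))}[V^\star_\phi]$ and $\MD_{p_\phi(s,\pi^\star(s))}[V^\star_\phi]$ are denoted by $\Var^\star_{\max}$ and $\MD^\star_{\max}$. We use the following facts \citep{Put94,CT06}.

\medskip\noindent\textbf{Bellman's criterion.} A policy $\pi$ is optimal in $\psi$ if and only if $Q^\pi_\psi(s,a)\le V^\pi_\psi(s)$ for all $s$ and $a\ne\pi(s)$. It is the only optimal policy if and only if these inequalities are strict.

\medskip\noindent\textbf{Pinsker's inequality.} We have $\sum_s(p'(s)-p(s))_+\le\sqrt{\KL(p\|p')/2}$. The same bound therefore holds for $|(p'-p)^\top f|$ when $0\le f\le1$. In particular, $|u-v|\le\sqrt{\kl(u,v)/2}$.

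\medskip\noindent\textbf{Chain rule and data processing.} The divergence between two laws of $(X,Y)$ equals the divergence between the laws of $X$ plus the mean, under the first law, of the divergence between the conditional laws of $Y$ given $X$. Two laws on $[0,1]$ with means $u$ and $v$ have divergence at least $\kl(u,v)$.

\medskip
The analysis of KLB-TS uses two more. \emph{Ville's inequality} states that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. \emph{Hoeffding's inequality} states that an average of $n$ i.i.d.\ variables in $[0,1]$ is farther than $\xi$ from its mean with probability at most $2e^{-2n\xi^2}$.

\section{UPPER BOUND OF THE CHARACTERISTIC TIME}

For $\phi\in\Phi$ and $a\ne\pi^\star(s)$, the four quantities introduced by \citet{AP21} are
\begin{align*}
T_1(s,a)&=\frac{2}{\Delta_{sa}^2},\\
T_2(s,a)&=\max\bigg(\frac{16\Var_{p_\phi(s,a)}[V^\star_\phi]}{\Delta_{sa}^2},\ \frac{6\MD_{p_\phi(s,a)}[V^\star_\phi]^{4/3}}{\Delta_{sa}^{4/3}}\bigg),\\
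T_3&=\frac{2}{\dmin^2(1-\gamma)^2},\\
T_4&=\min\Bigg(\frac{27}{\dmin^2(1-\gamma)^3},\ \max\bigg(\frac{16\Var^\star_{\max}}{\dmin^2(1-\gamma)^2},\ \frac{6(\MD^\star_{\max})^{4/3}}{\dmin^{4/3}(1-\gamma)^{4/3}}\bigg)\Bigg).
\end{align*}
We keep the constant $27$ to match their statements. Every result below holds, with the same proof, when it is replaced by $2$.

\subsection{A KL ball on which $\pi^\star$ remains optimal}

Given a second MDP $\psi$, set
\begin{align*}
k_{sa}&=\kl\big(r_\phi(s,a),r_\psi(s,a)\big), & k_\star&=\max_s k_{s,\pi^\star(s)},\\
K_{sa}&=\KL\big(p_\phi(s,a)\,\|\,p_\psi(s,a)\big), & K_\star&=\max_sK_{s,\pi^\star(s)}.
\end{align*}
The next proposition is the KL-ball condition of \citet[Section 5.2]{AP21}. We prove it directly, and deduce from it both the main theorem and the correctness of the stopping rule.

\begin{proposition}\label{prop:ball}
Let $\phi\in\Phi$, and let $\psi$ be an MDP for which all $k_{sa}$ and $K_{sa}$ are finite. Suppose that, for all $s$ and $a\ne\pi^\star(s)$,
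\begin{equation}\label{eq:ball}
\sqrt{T_1(s,a)k_{sa}}+\sqrt{T_2(s,a)K_{sa}}+\sqrt{T_3k_\star}+\sqrt{T_4K_\star}\le1 .
\end{equation}
Then $\pi^\star$ is optimal in $\psi$.
\end{proposition}

Each square root bounds the fraction of the gap $\Delta_{sa}$ that one kind of change can close. The first two account for the reward and the transitions at $(s,a)$, and the last two for the rewards and the transitions along $\pi^\star$.

\subsection{Upper bound of $T^*(\phi)$}

For $\omega\in\Sigma$, define
\[
U(\phi,\omega)=\max_{s,a\ne\pi^\star(s)}\frac{T_1(s,a)+T_2(s,a)}{\omega_{sa}}+\frac{T_3+T_4}{\min_s\omega_{s,\pi^\star(s)}},
\]
with the value $+\infty$ if $\omega$ has a zero entry or if $\phi\notin\Phi$.

\begin{theorem}[{\citealp[Theorem 1]{AP21}}]\label{thm:main}
Let $\phi\in\Phi$. Then $T(\phi,\omega)\le U(\phi,\omega)$ for every $\omega\in\Sigma$. In particular,
\[
T^*(\phi)\le\inf_{\omega\in\Sigma}U(\phi,\omega).
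\]
\end{theorem}

An alternative MDP must violate \eqref{eq:ball} at some pair, and one application of the Cauchy--Schwarz inequality turns this into the theorem. Minimizing over $\omega$ recovers Corollaries 1 and 2 of \citet{AP21}.

\begin{corollary}\label{cor:alloc}
Let $H_{sa}=T_1(s,a)+T_2(s,a)$, $H=\sum_{s,a\ne\pi^\star(s)}H_{sa}$ and $H^\star=S(T_3+T_4)$. The unique minimizer $\wbar=\wbar(\phi)$ of $U(\phi,\cdot)$ is
\[
\wbar_{sa}=\frac{H_{sa}}{H+\sqrt{HH^\star}}\quad(a\ne\pi^\star(s)),
\qquad
\wbar_{s,\pi^\star(s)}=\frac1S\cdot\frac{\sqrt{HH^\star}}{H+\sqrt{HH^\star}} .
\]
Moreover, with $U(\phi)=2(H+H^\star)$,
\[
T^*(\phi)\le U(\phi,\wbar)=\big(\sqrt H+\sqrt{H^\star}\big)^2\le U(\phi)\le\frac{58\,SA}{\dmin^2(1-\gamma)^3}.
\]
\end{corollary}

\section{ALGORITHM}

We recall KLB-TS. After $t$ rounds, let $n_t$ be the vector of sample counts, and let $\hphi_t$ be the MDP formed by the empirical mean rewards and transition frequencies. Call $t$ \emph{regular} if every pair has been sampled and $\hphi_t\in\Phi$. At such a time, $\hpi_t$ denotes the optimal policy of $\hphi_t$, and $\widehat T_i$ the quantity $T_i$ computed in $\hphi_t$.

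\subsection{Sampling rule}

The algorithm samples each pair once, and then follows the C-tracking rule of \citet{GK16}. Let $\varepsilon_t=(S^2A^2+t)^{-1/2}/2$. For regular $t$, let $w_t$ be an $\ell_\infty$ projection of $\wbar(\hphi_t)$ onto $\{\omega\in\Sigma:\min_{s,a}\omega_{sa}\ge\varepsilon_t\}$. For other $t$, let $w_t$ be any point of this set. For $t\ge N$, round $t+1$ samples a pair at which the vector
\[
D_t=\sum_{j=1}^tw_j-n_t
\]
is largest.

\subsection{Stopping rule}

Let $\delta'=\delta/(4S^3A)$, and define
\[
x(\delta,n,m)=\log\frac1\delta+(m-1)\Big[1+\log\Big(1+\frac n{m-1}\Big)\Big],
\qquad c_m(n)=\frac{x(\delta',n,m)}n,
\]
where $x(\delta,n,1)=\log(1/\delta)$. The algorithm stops and returns $\hpi_t$ at the first regular time $t=\tau_\delta$ such that
\begin{equation}\label{eq:stop}
\begin{split}
&\max_{s,a\ne\hpi_t(s)}\Big(\sqrt{\widehat T_1(s,a)\,c_2(n_t(s,a))}+\sqrt{\widehat T_2(s,a)\,c_S(n_t(s,a))}\Big)\\
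&\qquad+\max_s\Big(\sqrt{\widehat T_3\,c_2(n_t(s,\hpi_t(s)))}+\sqrt{\widehat T_4\,c_S(n_t(s,\hpi_t(s)))}\Big)\le1 .
\end{split}
\end{equation}
This is condition \eqref{eq:ball} centered at $\hphi_t$, with each divergence replaced by a confidence radius.

\begin{theorem}[{\citealp[Theorem 2]{AP21}}]\label{thm:pac}
For every $\phi\in\Phi$, every $\delta\in(0,1)$ and every sampling rule, $\PP_\phi(\tau_\delta<\infty,\ \hpi_{\tau_\delta}\ne\pi^\star)\le\delta$.
\end{theorem}

\section{SAMPLE COMPLEXITY ANALYSIS}

Fix $\phi\in\Phi$. The sampling rules in this section do not depend on $\delta$. We let them run forever, so that all the times $\tau_\delta$ are defined on the same sample path.

\begin{proposition}[{\citealp[Proposition 2]{AP21}}]\label{prop:as}
Suppose that $n_t/t\to\wbar(\phi)$ almost surely. Then, almost surely, $\tau_\delta$ is finite for all $\delta\in(0,1)$ and $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)\le4U(\phi)$.
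\end{proposition}

\begin{theorem}[{\citealp[Theorem 3]{AP21}}]\label{thm:exp}
Under KLB-TS, $\EE_\phi[\tau_\delta]$ is finite for all $\delta\in(0,1)$, and
\[
\limsup_{\delta\to0}\frac{\EE_\phi[\tau_\delta]}{\log(1/\delta)}\le4U(\phi).
\]
The almost sure conclusion of Proposition~\ref{prop:as} holds as well.
\end{theorem}

Both results follow from one pathwise inequality, \eqref{eq:pathwise}. It bounds $\tau_\delta$ by a deterministic time plus a random time that does not depend on $\delta$. It then suffices to show that this random time is finite, for the proposition, or integrable, for the theorem.

\section{CONCLUSION}

The bound of Al Marjani and Proutiere follows from two elementary comparisons between MDPs, one over a single transition and one over a trajectory. The second gives the minimax dependence on the discount factor without any variance calculation. It uses only that the rewards are bounded and that the divergence of each transition is controlled. It would be interesting to see whether it also improves the $(1-\gamma)^{-4}$ relaxations mentioned in Section 2.

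\appendix

\section{The upper bound $U(\phi)$ and the allocation $\wbar$}

\subsection{First technical lemma: one transition}\label{app:one}

\begin{lemma}\label{lem:step}
Let $p,p'$ be distributions on $\scal$ with $K=\KL(p\|p')<\infty$. Let $f\in\mathbb R^{\scal}$ and $\varepsilon>0$. If
\[
T\ge\max\bigg(\frac{16\Var_p[f]}{\varepsilon^2},\ \frac{6\MD_p[f]^{4/3}}{\varepsilon^{4/3}}\bigg)
\quad\text{and}\quad TK\le1,
\]
then $|(p'-p)^\top f|\le\frac\varepsilon2\sqrt{TK}$.
\end{lemma}

\begin{proof}
We may assume $p^\top f=0$. Sums run over the support of $p'$, which contains that of $p$. The function $u\mapsto u\log(u/v)-u+v$ vanishes at $v$ together with its derivative, and its second derivative is $1/u$. It is therefore at least $(u-v)^2/(2\max(u,v))$, and so $\sum(p'-p)^2/\max(p,p')\le2K$. Since $\max(p,p')=p+(p'-p)_+$, the Cauchy--Schwarz and Pinsker inequalities give
\begin{align*}
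|(p'-p)^\top f|^2\le2K\sum\max(p,p')f^2
&\le2K\Big(\Var_p[f]+\MD_p[f]^2\sqrt{K/2}\Big)\\
&\le\varepsilon^2\,TK\Big(\frac18+\sqrt{\frac{TK}{108}}\Big)\le\frac{\varepsilon^2\,TK}4 .
\end{align*}
The second line uses $\Var_p[f]\le\varepsilon^2T/16$, $\MD_p[f]^2\le\varepsilon^2(T/6)^{3/2}$ and $TK\le1$.
\end{proof}

\subsection{Second technical lemma: one trajectory}

\begin{lemma}\label{lem:path}
Let $P,P'$ be transition matrices with $\KL(P(s,\cdot)\|P'(s,\cdot))\le K$ for all $s$, and let $r\in[0,1]^{\scal}$. Then
\[
\norm{(I-\gamma P')^{-1}r-(I-\gamma P)^{-1}r}\le\sqrt{\frac K{2(1-\gamma)^3}} .
\]
\end{lemma}

\begin{proof}
Start both chains from the same state. By the chain rule, the laws of their first $t$ steps have divergence at most $tK$. Pinsker's inequality gives $\norm{(P')^tr-P^tr}\le\sqrt{tK/2}$. Multiply by $\gamma^t$ and sum over $t\ge0$, using
\[
\sum_t\gamma^t\sqrt t\le\Big(\sum_t\gamma^t\Big)^{1/2}\Big(\sum_tt\gamma^t\Big)^{1/2}=\frac{\sqrt\gamma}{(1-\gamma)^{3/2}} .\qedhere
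\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ball}}

\begin{proof}
Fix $s$ and $a\ne\pi^\star(s)$. Call the four terms of \eqref{eq:ball} $b_1,\dots,b_4$; each is at most $1$. Let $P,r,V$ be the transition matrix, reward vector and value of $\pi^\star$ in $\phi$, and let $P',r',V'$ be those of $\pi^\star$ in $\psi$. We first show that
\begin{equation}\label{eq:value}
\norm{V'-V}\le\tfrac12\dmin(b_3+b_4).
\end{equation}
Set $W=(I-\gamma P')^{-1}r$. Since $\norm{(I-\gamma P')^{-1}v}\le\norm v/(1-\gamma)$ for every $v$, Pinsker's inequality gives
\[
\norm{V'-W}\le\frac{\norm{r'-r}}{1-\gamma}\le\frac{\sqrt{k_\star/2}}{1-\gamma}=\tfrac12\dmin b_3 .
\]
If $T_4$ equals the first term of its minimum, Lemma~\ref{lem:path} gives
\[
\norm{W-V}\le\tfrac12\dmin\sqrt{\frac{2K_\star}{\dmin^2(1-\gamma)^3}}\le\tfrac12\dmin b_4 .
\]
Otherwise, apply Lemma~\ref{lem:step} to each row of $P$ and $P'$, with $f=V$, $\varepsilon=\dmin(1-\gamma)$ and $T=T_4$. As $(I-\gamma P')(W-V)=\gamma(P'-P)V$, we again obtain
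\[
\norm{W-V}\le\frac{\norm{(P'-P)V}}{1-\gamma}\le\tfrac12\dmin b_4 .
\]
This proves \eqref{eq:value}. Next, the definitions of $Q^{\pi^\star}_\psi$ and $\Delta_{sa}$ give
\begin{align*}
Q_\psi^{\pi^\star}(s,a)-V'(s)+\Delta_{sa}
={}&\big[r_\psi(s,a)-r_\phi(s,a)\big]+\big[\gamma\,(p_\psi(s,a)-p_\phi(s,a))^\top V\big]\\
&+\big[\gamma\,p_\psi(s,a)^\top(V'-V)-(V'-V)(s)\big].
\end{align*}
The first bracket is at most $\frac12\Delta_{sa}b_1$, by Pinsker's inequality. The second is at most $\frac12\Delta_{sa}b_2$, by Lemma~\ref{lem:step} with $\varepsilon=\Delta_{sa}$ and $T=T_2(s,a)$. The third is at most $2\norm{V'-V}\le\Delta_{sa}(b_3+b_4)$, by \eqref{eq:value}. By \eqref{eq:ball}, their sum is at most $\Delta_{sa}$. Thus $Q^{\pi^\star}_\psi(s,a)\le V'(s)$, and Bellman's criterion concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We may assume that $\omega$ has positive entries. Let $\omega_\star=\min_s\omega_{s,\pi^\star(s)}$, and take $\psi\in\Alt(\phi)$ such that $J=\sum_{s,a}\omega_{sa}\KL_{\phi|\psi}(s,a)$ is finite. By data processing, $k_{sa}+K_{sa}\le\KL_{\phi|\psi}(s,a)$ for every pair. By Proposition~\ref{prop:ball}, condition \eqref{eq:ball} fails for some $s$ and $a\ne\pi^\star(s)$. The Cauchy--Schwarz inequality then gives
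\[
1<\Big(\frac{T_1(s,a)+T_2(s,a)}{\omega_{sa}}+\frac{T_3+T_4}{\omega_\star}\Big)
\Big(\omega_{sa}(k_{sa}+K_{sa})+\omega_\star(k_\star+K_\star)\Big)\le U(\phi,\omega)\,J .
\]
Taking the infimum over $\psi$ yields $T(\phi,\omega)\le U(\phi,\omega)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:alloc}}

\begin{proof}
Let $\omega\in\Sigma$ have positive entries, and let $u$ be its total mass on sub-optimal pairs. Then
\[
U(\phi,\omega)\ge\frac Hu+\frac{H^\star}{1-u}\ge\big(\sqrt H+\sqrt{H^\star}\big)^2 .
\]
The first inequality is tight exactly when $\omega_{sa}=uH_{sa}/H$ on sub-optimal pairs and $\omega_{s,\pi^\star(s)}=(1-u)/S$ for all $s$. The second is tight exactly when $u=\sqrt H/(\sqrt H+\sqrt{H^\star})$. This identifies $\wbar$ and the minimum, which is at most $2(H+H^\star)$.

All values lie in $[0,1/(1-\gamma)]$, so $y=1/(\dmin(1-\gamma))\ge1$ and $T_2(s,a)\le\max(16y^2,6y^{4/3})=16y^2$. Hence $H_{sa}\le18y^2$ and $T_3+T_4\le29y^2/(1-\gamma)$, and therefore $U(\phi)\le58Ny^2/(1-\gamma)$.
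\end{proof}

\section{PAC guarantee}

\subsection{A deviation inequality}

The following lemma covers the two inequalities of \citet{Jon20} used in the original analysis, one for rewards and one for transitions. Its proof is the volume argument of \citet{BK99} for the universal portfolio of \citet{Cov91}. Portfolios are used to build confidence sequences by \citet{OJ21} and \citet{RW24}.

\begin{lemma}\label{lem:dev}
Let $X_1,X_2,\dots$ be i.i.d.\ vectors in the probability simplex $\Sigma_m\subset\mathbb R^m$, with mean $p$. Let $\widehat p_n$ be the average of the first $n$. For all $\delta\in(0,1)$,
\[
\PP\big(\exists n\ge1:\ n\KL(\widehat p_n\|p)>x(\delta,n,m)\big)\le\delta .
\]
\end{lemma}

\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$. Almost surely, $X_{ij}=0$ whenever $p_j=0$. For $\theta\in\Sigma_m$, set
\[
G_n(\theta)=\prod_{i=1}^n\ \sum_{j:\,p_j>0}X_{ij}\frac{\theta_j}{p_j}.
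\]
The factors are independent and have mean at most $1$. Hence the average $\overline G_n$ of $G_n(\theta)$ over a uniform $\theta\in\Sigma_m$ is a nonnegative supermartingale with $\overline G_0=1$.

The weighted AM--GM inequality, applied to each factor with weights $X_{ij}$, gives $G_n(\widehat p_n)\ge e^{n\KL(\widehat p_n\|p)}$. Let $\eta=(m-1)/(n+m-1)$. The set $(1-\eta)\widehat p_n+\eta\Sigma_m$ fills a fraction $\eta^{m-1}$ of $\Sigma_m$, and on this set $G_n(\theta)\ge(1-\eta)^nG_n(\widehat p_n)$. Since $(1-\eta)^n\ge e^{-(m-1)}$,
\[
\overline G_n\ge(\eta/e)^{m-1}e^{n\KL(\widehat p_n\|p)}=\frac1\delta\,e^{n\KL(\widehat p_n\|p)-x(\delta,n,m)} .
\]
Ville's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}

\begin{proof}
For each pair, apply Lemma~\ref{lem:dev} at level $\delta'$ twice: to the vectors $(R,1-R)$ formed from its rewards $R$, and to the indicator vectors of its next states. Outside an event of probability at most $2N\delta'\le\delta$, we have for all pairs and all regular $t$
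\[
\kl\big(r_{\hphi_t}(s,a),r_\phi(s,a)\big)\le c_2(n_t(s,a)),
\qquad
\KL\big(p_{\hphi_t}(s,a)\,\|\,p_\phi(s,a)\big)\le c_S(n_t(s,a)).
\]
Both $c_2$ and $c_S$ are decreasing, because $u\mapsto\log(1+u)/u$ is. Among the pairs $(s,\hpi_t(s))$, both radii are thus largest at the least sampled one. Consequently \eqref{eq:stop} implies \eqref{eq:ball} with $(\hphi_t,\phi)$ in place of $(\phi,\psi)$. By Proposition~\ref{prop:ball}, $\hpi_t$ is then optimal in $\phi$, so it equals $\pi^\star$.
\end{proof}

\section{Sample complexity of KLB-TS}

Here we view an MDP as the vector of its mean rewards and transition probabilities, and write $\wbar=\wbar(\phi)$. The functions $V^{\pi^\star}_\psi$ and $Q^{\pi^\star}_\psi$ are continuous in $\psi$. By Bellman's criterion, $\pi^\star$ is therefore the unique optimal policy of every $\psi$ near $\phi$. It follows that $\psi\mapsto\wbar(\psi)$ is continuous at $\phi$, and that $(\psi,\omega)\mapsto U(\psi,\omega)$ is continuous at $(\phi,\wbar)$.

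We separate a convergence time from the dependence on $\delta$, as \citet{QKR17} do for bandits. Fix $C>U(\phi)$. Let $L_C$ be the supremum of the times $t\ge N$ at which $U(\hphi_t,n_t/t)>C$, with $L_C=N$ if there is none. Every $t>L_C$ is regular. Set
\[
\beta(t,\delta)=\log(1/\delta')+S\big(1+\log(1+t)\big),
\]
so that $x(\delta',n,m)\le\beta(t,\delta)$ for $n\le t$ and $m\in\{2,S\}$. The left-hand side of \eqref{eq:stop} is a sum of four square roots. By the Cauchy--Schwarz inequality, its square is at most
\[
\frac{4\beta(t,\delta)}t\,U(\hphi_t,n_t/t).
\]
Let $t_\delta$ be the least positive integer such that $4C\beta(t,\delta)\le t$ for all $t\ge t_\delta$. This time is deterministic, and \eqref{eq:stop} holds as soon as $t>L_C$ and $t\ge t_\delta$. Hence
\begin{equation}\label{eq:pathwise}
\tau_\delta\le L_C+t_\delta,
\qquad\text{where}\quad
\lim_{\delta\to0}\frac{t_\delta}{\log(1/\delta)}=4C .
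\end{equation}

\subsection{Proof of Proposition~\ref{prop:as}}

\begin{proof}
Since $\wbar$ has positive entries, every pair is sampled infinitely often, and $\hphi_t\to\phi$ by the law of large numbers. Thus $U(\hphi_t,n_t/t)\to U(\phi,\wbar)<C$, and $L_C$ is finite almost surely. Apply \eqref{eq:pathwise} along a sequence of values of $C$ decreasing to $U(\phi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
By \eqref{eq:pathwise}, all the claims follow once we show that $\EE_\phi[L_C]<\infty$ for every $C>U(\phi)$.

\medskip\noindent\textbf{Tracking.} This step is the argument of \citet{GK16}. The entries of $D_t$ sum to zero, and those of $D_N$ are at least $-1$. In round $t+1$, only the sampled entry can decrease. It is nonnegative, being the largest, and it decreases by at most $1$. So all entries stay at least $-1$, and $\norm{D_t}\le N$ for $t\ge N$. In particular, there is a deterministic integer $t_0\ge N$ such that
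\begin{equation}\label{eq:forced}
n_t(s,a)\ge t\varepsilon_t-N\ge\sqrt t/3\qquad\text{for all pairs and all }t\ge t_0 .
\end{equation}

\noindent\textbf{Estimation.} By continuity, choose $0<\eta<\frac12\min_{s,a}\wbar_{sa}$ such that $U(\psi,\omega)\le C$ whenever $\norm{\psi-\phi}\le\eta$ and $\norm{\omega-\wbar}\le2\eta$. Choose $\xi\in(0,\eta]$ such that $\norm{\psi-\phi}\le\xi$ implies $\norm{\wbar(\psi)-\wbar}\le\eta$. Enlarge $t_0$ so that $\varepsilon_{t_0}\le\eta$.

Call $n$ \emph{bad} if, for some pair, the first $n$ observations estimate the mean reward or a transition probability with error greater than $\xi$. Let $M$ be the supremum of the bad integers, with $M=0$ if there is none. Hoeffding's inequality gives
\[
\EE_\phi[M^2]\le\sum_{n\ge1}n^2\,\PP_\phi(n\text{ is bad})\le2N(S+1)\sum_{n\ge1}n^2e^{-2n\xi^2}<\infty .
\]

\noindent\textbf{Combining the two.} Let $L=t_0+9M^2$. For $t>L$, all counts exceed $M$ by \eqref{eq:forced}, so $\norm{\hphi_t-\phi}\le\xi$. The vector $\wbar(\hphi_t)$ is then within $\eta$ of $\wbar$. Its entries exceed $\eta\ge\varepsilon_t$, so it equals its projection $w_t$. Summing over time, we get for $t>L$
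\[
\norm{n_t-t\wbar}\le\norm{D_t}+\sum_{j=1}^t\norm{w_j-\wbar}\le N+L+\eta t .
\]
For $t\ge(N+L)/\eta$, this gives $\norm{n_t/t-\wbar}\le2\eta$, and hence $U(\hphi_t,n_t/t)\le C$. Therefore $L_C\le(N+L)/\eta$, which is integrable.
\end{proof}

\end{document}
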